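# A Short Proof of the Stability of Surface Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the stability of Surface Networks, the Laplace and Dirac models on triangle meshes introduced by Kostrikov, Jiang, Panozzo, Zorin and Bruna. Their main result gives Lipschitz bounds on a fixed mesh, and Hölder bounds that are uniform in the resolution.

The original proof treats changes of input, deformation and remeshing separately. We derive all three uniform bounds from one geometric series in the resolvent $(1+\Delta)^{-1}$. The fixed-mesh bounds follow from the mean value inequality.

The result is false exactly as printed. Its exponent loses a factor in the original computation, and some non-degeneracy hypotheses are left unstated. We prove every part with these points corrected, and give examples explaining each correction.

## 1. Introduction

A network that acts on a mesh should respond little when the mesh is slightly bent or resampled. For Surface Networks, this is the content of Theorems 4.1 and 4.2 of [1]. The difficulty is that each layer applies a differential operator, whose norm diverges under refinement.

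The proof in [1] compares the Laplacians of two meshes directly. It uses Heron's formula, estimates on individual cotangent weights, two spectral bounds for sparse matrices, two further lemmas and a convergence theorem for polyhedral surfaces. Each of the three uniform bounds then needs its own induction over the layers.

We compare resolvents instead. They are contractions, and they are determined by integrals that change little with the metric. One lemma recovers the Laplacian of a smooth signal from the resolvent, and one induction finishes the proof. Beyond elementary calculus and linear algebra, we use three textbook facts: Hadamard's inverse function theorem, the error of linear interpolation on a triangle, and $H^2$ regularity. Each is stated where it is needed, and no result of [1] is assumed.

The contributions are the following:

- A short proof of the four fixed-mesh bounds (Appendix A).
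- A single argument for the three resolution-independent bounds (Appendix B).
- Counterexamples to the printed exponent in all three bounds, and a proof that the corrected exponent for input perturbations is attained at every depth (Section 5).

## 2. Related Work

We know of no proof of these theorems other than the one in [1]. Later stability results concern spectral filters on graphs [2, 3] and on manifolds [4]. The layer recursion of Appendix A is standard; it appears in [1] and, recently, in [5]. We view node signals as step functions, as is done for graphon networks [6].

The closest work is that of Koke [7], who follows Post [8] in comparing graphs through their resolvents. The resolvent bounds of [7] require filters that are regular at infinity. This excludes the filter $\lambda\mapsto\lambda$ of a Surface Network.

To handle that filter we borrow from the theory of ill-posed equations. The series in Lemma B.1 is the Richardson–Landweber iteration. Stopping an iteration so as to balance smoothness against errors in the data and the operator is classical; see [9, 10]. Splitting the spectral sum and multiplying exponents across layers are ideas from [1]. Our two resolvent estimates follow the finite element argument known as Strang's lemma [11], developed for surfaces in [12, 13]. We prove both in full.

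## 3. Surface Networks

We recall the two models of [1] and fix notation.

### 3.1 Laplacian Surface Networks

Let $\mathcal M$ be a mesh with $N$ nodes and non-degenerate faces. The barycentric cell of node $i$ contains one third of each incident face; call its area $m_i$. We identify a signal $v$ with the function equal to $v_i$ on the $i$-th cell, and write $\tilde v$ for its piecewise linear interpolant. Norms are those of $L^2(\mathcal M)$ unless indicated.

The cotangent Laplacian is the self-adjoint operator on signals defined by
$$\int_{\mathcal M}(\Delta v)\,z=\int_{\mathcal M}\nabla\tilde v\cdot\nabla\tilde z\qquad\text{for all signals }z. \tag{1}$$
Fix a pointwise nonlinearity with $|\rho(s)-\rho(t)|\le|s-t|$. The network is $\Phi_\Delta(\mathcal M;x)=x^R$, where $x^0=x$ and
$$x^{r+1}=\rho(A_r\Delta x^r+B_rx^r). \tag{2}$$
The weight matrices act on channels.

### 3.2 Dirac Surface Networks

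Suppose $\mathcal M$ is oriented. Let $\mathbf e_{Fj}$ be the edge of the face $F$ opposite its node $j$, viewed as an imaginary quaternion. The nonzero entries of the Dirac operator and its adjoint are
$$D_{Fj}=-\frac{\mathbf e_{Fj}}{2|F|},\qquad D^*_{jF}=\frac{|F|}{m_j}\,\overline{D_{Fj}}.$$
The network is $\Phi_D(\mathcal M;x)=x^R$, where $x^0=x$, $y^0=0$ and
$$y^{r+1}=\rho(C_rDx^r+E_ry^r),\qquad x^{r+1}=\rho(A_rD^*y^{r+1}+B_rx^r).$$

## 4. Stability of Surface Networks

We consider two ways of changing a mesh.

- **Deformation.** A smooth map $\tau:\mathbb R^3\to\mathbb R^3$ moves the nodes. Its size is measured by
$$|\nabla\tau|_\infty=\sup\|\nabla\tau(\nabla\tau)^*-1\|\qquad\text{or}\qquad\widetilde{|\nabla\tau|}_\infty=\sup\|\nabla\tau-1\|.$$
We identify $\mathcal M$ with $\tau(\mathcal M)$ by the map that is affine on each face. Fix $\kappa\in(0,1)$. We call $\tau$ *non-collapsing* if this map multiplies the length of every tangent vector by at least $\kappa$. This is automatic for small deformations (Appendix B.2).

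- **Discretization.** Let $S$ be a compact smooth surface with smooth or empty boundary, and let $\epsilon\le1/2$. A mesh in a fixed compact tubular neighborhood of $S$ is an *$\epsilon$-discretization* if its edges have length at most $\epsilon$, and the normal projection is a homeomorphism onto $S$ that changes the metric tensor by at most $\epsilon$. We use this projection to identify the mesh with $S$.

**Theorem 4.1.** *There is a constant $C$, depending only on the weights, $\mathcal M$ and $\kappa$, such that for all inputs $x,x'$ and all non-collapsing $\tau$:*

*(a)* $\|\Phi_\Delta(\mathcal M;x)-\Phi_\Delta(\mathcal M;x')\|\le C\|x-x'\|$.

*(b)* $\|\Phi_D(\mathcal M;x)-\Phi_D(\mathcal M;x')\|\le C\|x-x'\|$.

*(c)* $\|\Phi_\Delta(\mathcal M;x)-\Phi_\Delta(\tau(\mathcal M);x)\|\le C|\nabla\tau|_\infty\|x\|$.

*(d)* $\|\Phi_D(\mathcal M;x)-\Phi_D(\tau(\mathcal M);x)\|\le C\widetilde{|\nabla\tau|}_\infty\|x\|$, *provided that $\rho(0)=0$ or $\mathcal M$ has no boundary.*

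These are the four bounds of [1, Theorem 4.1]. The non-collapsing condition and the proviso in (d) are not printed there, and neither can be omitted (Section 5.3).

Bounds that do not depend on $N$ require smooth features. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\Delta$, with orthonormal eigenvectors $e_k$, and put $\hat x(k)=\langle x,e_k\rangle$. Fix $\gamma,\Lambda>0$. As in [1], we assume that every mesh considered satisfies
$$\mu_k:=1+\lambda_k\le\Lambda k^\gamma, \tag{3}$$
and we say that $x$ has *rate* $\beta$ if $\|\hat x(k)\|\le\Lambda k^{-\beta}$ for all $k$.

**Theorem 4.2.** *In each comparison below, suppose that for $0\le r<R$ both $r$-th feature maps have rate $\beta_r>\gamma+\frac12$, each on its own mesh. Put*
$$h=\prod_{r=0}^{R-1}\frac{\beta_r-\frac12-\gamma}{\beta_r-\frac12}.$$

*(a)* $\|\Phi_\Delta(\mathcal M;x)-\Phi_\Delta(\mathcal M;x')\|\le C\|x-x'\|^h$.

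*(b) If the angles of $\mathcal M$ are at least $\theta>0$ and $\tau$ is non-collapsing, then*
$$\|\Phi_\Delta(\mathcal M;x)-\Phi_\Delta(\tau(\mathcal M);x)\|\le C|\nabla\tau|_\infty^h.$$

*(c) If $\mathcal M,\mathcal M'$ are $\epsilon$-discretizations of $S$ with angles at least $\theta$, then*
$$\|\Phi_\Delta(\mathcal M;x)-\Phi_\Delta(\mathcal M';x')\|\le C(\|x-x'\|+\epsilon)^h.$$
*If $x,x'$ sample the same $\bar x\in H^2(S)$, the bound is $C\epsilon^h$.*

*The constants depend only on the weights, the rates, $\gamma$, $\Lambda$ and, where relevant, $\theta$, $\kappa$, $S$ and $\|\bar x\|_{H^2}$. They do not depend on the numbers of nodes.*

The left side of (a) is bounded, so the estimate also holds with that side squared, which is the form used in [1]. In (c) the meshes may have different numbers of nodes. The statement corrects [1, Theorem 4.2] in three respects.

1. **The exponent.** The printed factors $(\beta_r-1)/(\beta_r-\frac12)$, with $\beta_r>1$, are our case $\gamma=\frac12$. The optimization that ends the proof of [1, Lemma C.1] actually gives $\epsilon^{2-2\gamma/(\beta-1/2)}$, and the factor $2\gamma$ is dropped there. Restoring it gives our $h$. A surface has $\gamma=1$, and all three printed bounds then fail (Sections 5.1 and 5.2).

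2. **The rates.** The original proof uses rates for the features of both networks. They must be measured on the mesh that carries them (Section 5.2).

3. **Mesh quality.** We make explicit that $\epsilon$ controls edge lengths, which [1] uses in asserting $\|x-\bar x\|\lesssim\epsilon$. We also state the angle bound. It enters the constant of [1, Lemma C.2] for (b), and is absent there for (c). See Section 5.3.

## 5. Examples

This section is not needed for the proofs. Unless stated otherwise, $\rho$ is the identity and $\Phi_\Delta=\Delta^R$.

Let $S$ be the cylinder of radius and height $1$. The mesh $\mathcal M_n$ has nodes at angles $2\pi i/n$ and heights $t_j=j/n$, and its rectangles are cut by diagonals in a common direction. Its mass and energy forms are comparable to $n^{-2}\sum v_i^2$ and to $\sum(v_i-v_{i'})^2$, the latter summed over horizontal and vertical edges. The eigenvalues for this pair of forms are
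$$4n^2\Big(\sin^2\frac{\pi p}{n}+\sin^2\frac{\pi q}{2n+2}\Big)\asymp p^2+q^2,\qquad -\frac n2<p\le\frac n2,\quad 0\le q\le n.$$
By the min–max principle, $\mu_k\asymp k$ uniformly in $n$. The same holds if the row spacings are changed by bounded factors.

To test the printed exponent $h_{\rm pr}$, we use $R=35$ and rates $\beta_r\ge38-r$ for $0\le r\le35$. Since $(1-\frac1{2s})^2\ge1-\frac1s$,
$$h_{\rm pr}^2\ge\prod_{r=1}^{35}\frac{36.5-r}{37.5-r}=\frac3{73},\qquad\text{so}\qquad h_{\rm pr}>\frac15.$$
This holds whether the printed product is indexed by $1,\dots,R$ or by $0,\dots,R-1$.

### 5.1 Input Perturbations

For $2K\le N$, take $x=K^{-\beta_0}\sum_{K<k\le2K}e_k$ and $x'=0$. Then $\Delta^rx$ has rate $\beta_r=\beta_0-r$ and norm comparable to $K^{1/2-\beta_r}$. As $K\to\infty$,
$$\|\Delta^Rx\|\asymp\|x\|^{(\beta_R-1/2)/(\beta_0-1/2)}.$$
For $\gamma=1$, the product defining $h$ telescopes to this exponent. So Theorem 4.2(a) is sharp for these rates at every depth.

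For $R=35$ and $\beta_0=38$ we get $\|\Delta^Rx\|^2\asymp\|x\|^{2/15}$, which contradicts the printed (a). For $R=1$ and $1<\beta_0\le\frac32$, the input tends to zero and the output does not. Thus the threshold on the rates is also needed.

### 5.2 Deformation and Discretization

Fix a nonzero $\chi\in C_c^\infty(\mathbb R)$ with $|\chi'|\le\frac12$. For $0<a\le1$ and large $\omega$, let $\tau$ move height $t$ to $t+a\omega^{-1}\chi(\omega(t-\frac12))$. Then $|\nabla\tau|_\infty\asymp a$. Write $z_j$ for the new heights, $y_j=\omega(t_j-\frac12)$, and $\Delta'$ for the new Laplacian.

For signals that depend only on $j$, (1) gives a second divided difference at interior rows:
$$(\Delta'v)_j=-2\,v[z_{j-1},z_j,z_{j+1}].$$
In the variable $y$, the operator $\omega^{-2}\Delta'$ has step $\eta=\omega/n$. As $\eta\to0$, it converges on smooth functions, with all derivatives and uniformly in $a\in[0,1]$, to $-((1+a\chi')^{-1}\partial_y)^2$. This limit is injective on $C_c^\infty$. Hence, if $v_j=G_\eta(y_j)$ with $G_\eta\to G\ne0$ in $C_c^\infty$, Riemann sums give
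$$\|\Delta'^rv\|\asymp\omega^{2r-1/2} \tag{4}$$
for fixed $r$, once $\omega$ and $n/\omega$ are large.

Below, $x_j=f(t_j)$ for a fixed $f\in C_c^\infty(0,1)$. Each $\Delta^rx$ is then bounded uniformly in $n$, so the features on $\mathcal M_n$ have every rate.

*Deformation.* Let $f(t)=t$ near $\frac12$. There $x_j=z_j-a\omega^{-1}\chi(y_j)$, and elsewhere the two meshes agree. By (4),
$$\|\Delta'^rx-\Delta^rx\|\asymp a\,\omega^{2r-3/2}\qquad(r\ge1).$$
Take $a=\omega^{-74.5}$. Then $\|\Delta'^rx\|\le C$ for $r\le38$, so the $r$-th feature map has rate $38-r$ on the deformed mesh too. At depth $35$ the outputs differ by order $\omega^{-6}=a^{12/149}$. This contradicts the printed (b).

With $R=1$ and $a=\omega^{-1/2}$, the outputs stay a fixed distance apart while $a\to0$. So smoothness on the undeformed mesh alone does not suffice, and [1, Lemma C.2] fails as well.

*Discretization.* Let $a=1$, $f(t)=t^3$ near $\frac12$, and $x'_j=f(z_j)$. Both meshes are $\epsilon$-discretizations of $S$ with $\epsilon\asymp1/n$, and both inputs sample $f$. Near $\frac12$,
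$$(\Delta'x')_j=-6z_j-2(z_{j-1}-2z_j+z_{j+1})=-6z_j-2n^{-2}\omega\,G_\eta(y_j),$$
where $G_\eta\to\chi''$. By (4),
$$\|\Delta'^rx'-\Delta^rx\|\asymp n^{-2}\omega^{2r-3/2}\qquad(r\ge2).$$
Take $n^2\asymp\omega^{74.5}$. The rates are again $38-r$, and at depth $35$ the outputs differ by order $\epsilon^{24/149}$. Since $24/149<1/5$, this contradicts the printed (c).

### 5.3 Degenerate Meshes

- *Collapse.* For $\tau(u)=tu$ with $t\to0$, both deformation sizes stay below $1$, while $\Delta$ and $D$ grow like $t^{-2}$ and $t^{-1}$.
- *Boundary.* On a single triangle, take one Dirac layer with identity weights, $\rho(s)=s+1$ and $x=0$. The output contains the nonzero term $D^*y^1$, which changes under dilation although $\|x\|=0$.
- *Long edges.* All triangulations of a flat square have normal distance zero from it, yet their Laplacians differ.
- *Small angles.* Triangulate the plane by translates and half-turns of the triangle $(0,0)$, $(\epsilon,0)$, $(\epsilon/2,\epsilon^2)$. On a function $f$ of the first coordinate, the cotangent formula gives $\Delta f=-\epsilon^{-2}\delta_\epsilon^2f+\frac14\epsilon^{-4}\delta_{\epsilon/2}^4f$, where $\delta_t$ is the central difference of step $t$. This tends to $-f''+f''''/64$, so $\Delta$ is not even consistent.

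## 6. Conclusions

A Laplace Surface Network with smooth features depends Hölder continuously on its input and on the resolvent of its mesh. Deformation and remeshing are two ways of perturbing that resolvent. We have not determined the best exponents for deformations or for exactly sampled inputs. As in [1], smoothness of the hidden features remains a hypothesis.

## Appendix A. Theorem 4.1

### A.1 Proof of (a) and (b)

Each step of either network computes $\rho(Lz)$. Here $z$ lists the features already computed, and $L$ is a linear map built from the weights and one of $\Delta,D,D^*$. Every feature map is therefore a Lipschitz function of the input. $\square$

### A.2 Proof of (c) and (d)

Let $\epsilon$ be the relevant size of $\tau$, and use primes for $\tau(\mathcal M)$.

In (d), the mean value inequality for $\tau-\mathrm{id}$ shows that each edge vector $\mathbf e$ moves by at most $\epsilon|\mathbf e|$.

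In (c), suppose $\epsilon<1$. The singular values of $\nabla\tau$ lie in $[\sqrt{1-\epsilon},\sqrt{1+\epsilon}]$. Hadamard's theorem [14] states that a $C^1$ self-map of $\mathbb R^3$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. The mean value inequality for $\tau$ and $\tau^{-1}$ then gives, for each edge length $\ell$,
$$|\ell'^2-\ell^2|\le\epsilon\,\ell^2. \tag{5}$$

We claim that
$$\|L'\|\le C,\qquad\|L-L'\|\le C\epsilon. \tag{6}$$
Since $\tau$ is non-collapsing, all altitudes of $\tau(\mathcal M)$ are at least some $a=a(\mathcal M,\kappa)>0$. The entries of $\Delta',D',D'^*$ are then bounded by $3/a^2$, $1/a$ and $3/a$. This proves the first bound, and also the second unless $\epsilon$ is small. Near $\mathcal M$, the entries of $\Delta$ are smooth functions of the edge lengths, and those of $D,D^*$ are smooth functions of the edge vectors. These arguments move by $O(\epsilon)$, which completes the proof of (6).

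Let $c$ list the features of the zero input on $\mathcal M$. Then $(L-L')c=0$. Indeed, if $\rho(0)=0$ then $c=0$. Otherwise, the operators of both meshes annihilate constants, so $c$ is constant in space by induction. For $\Delta$ this follows from (1). For $D$ and $D^*$ on a mesh without boundary, it holds because the edges around a face, and those opposite a node, form closed polygons.

By (6) and A.1, the features $z,z'$ of $x$ on the two meshes satisfy
$$\|\rho(Lz)-\rho(L'z')\|\le\|L'(z-z')\|+\|(L-L')(z-c)\|\le C\|z-z'\|+C\epsilon\|x\|.$$
Initially $z=z'$, so induction gives both bounds. $\square$

## Appendix B. Theorem 4.2

Let $P$ be the orthogonal projection of $L^2(\mathcal M)$ onto signals, that is, averaging over cells. Put
$$T=(1+\Delta)^{-1}P,\qquad Q=1-T.$$
Since $T$ is self-adjoint and $0\le T\le1$, the operator $Q$ is a contraction.

Let a second mesh $\mathcal M'$ be identified with $\mathcal M$ so that their area elements agree up to a bounded factor. The two $L^2$ norms are then equivalent, so all powers of $Q$ and $Q'$ are bounded by one constant. All three parts rest on the following lemma.

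**Lemma B.1.** *Let $x$ and $x'$ have rate $\beta$ on $\mathcal M$ and $\mathcal M'$ respectively, with $s=(\beta-\frac12)/\gamma>1$. Then $x,x',\Delta x,\Delta'x'$ have norm at most $C$, and*
$$\|\Delta x-\Delta'x'\|\le C\delta^{1-1/s},\qquad\text{where }\delta=\|x-x'\|+\|T-T'\|.$$

### B.1 Proof of part (a)

Put $\delta_r=\|x^r-x'^r\|+\|T-T'\|$ and $s_r=(\beta_r-\frac12)/\gamma$. For $r<R$ the number $\delta_r$ is bounded, so (2) and the lemma give
$$\delta_{r+1}\le C\delta_r+C\delta_r^{1-1/s_r}\le C\delta_r^{1-1/s_r}.$$
Since $h=\prod_r(1-1/s_r)$, we obtain
$$\|\Phi_\Delta(\mathcal M;x)-\Phi_\Delta(\mathcal M';x')\|\le C\big(\|x-x'\|+\|T-T'\|\big)^h. \tag{7}$$
Part (a) is the case $\mathcal M'=\mathcal M$. $\square$

*Proof of Lemma B.1.* Let $u=(1+\Delta)x$, so that $Tu=x$, and define $u'$ likewise. By (3),
$$\|\hat u(k)\|^2\le Ck^{2\gamma(1-s)-1}.$$
This is summable, which gives the norm bounds.

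For $n\ge1$, the operator $Q^n$ multiplies $\hat u(k)$ by
$$(1-1/\mu_k)^n\le e^{-n/\mu_k}\le C\min\{1,(k^\gamma/n)^s\}.$$
Therefore
$$\|Q^nu\|^2\le Cn^{-2s}\sum_{k^\gamma\le n}k^{2\gamma-1}+C\sum_{k^\gamma>n}k^{2\gamma(1-s)-1}\le Cn^{2-2s}.$$
The same bound holds for $Q'^nu'$.

Now apply the geometric series $1=\sum_{j<n}Q^jT+Q^n$ to $u-u'$:
$$u-u'=\sum_{j<n}Q^j\big[x-x'+(T'-T)u'\big]+(Q'^n-Q^n)u'+Q^nu-Q'^nu'.$$
The sum has norm at most $Cn\delta$. So does the next term, because
$$Q'^n-Q^n=\sum_{j<n}Q^j(T-T')Q'^{\,n-1-j}.$$
Hence $\|u-u'\|\le C(n\delta+n^{1-s})$.

Take $n=\lceil\delta^{-1/s}\rceil$, or let $n\to\infty$ if $\delta=0$. As $\delta$ is bounded, this gives $\|u-u'\|\le C\delta^{1-1/s}$. The lemma follows from $\Delta x-\Delta'x'=(u-u')-(x-x')$. $\square$

### B.2 Proof of part (b)

By (7), it remains to compare resolvents. For signals $v,z$, put
$$b(v,z)=\int_{\mathcal M}(vz+\nabla\tilde v\cdot\nabla\tilde z),\qquad|z|_b=b(z,z)^{1/2}\ge\|z\|.$$
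By (1),
$$b(Tf,z)=\int_{\mathcal M}fz,\qquad\text{and hence}\qquad|Tf|_b\le\|f\|. \tag{8}$$

Let $\mathcal M'=\tau(\mathcal M)$, and suppose first that $\epsilon=|\nabla\tau|_\infty$ is below a small constant $\epsilon_0(\theta)$. On each face, the difference of the two metrics is a quadratic form. By (5), its values at the three unit edge directions are at most $\epsilon$ in modulus. These directions are separated by angles at least $\theta$, so the form has norm at most $C\epsilon$.

Area elements and inner products of gradients thus change by a relative amount $O(\epsilon)$. For $z=Tf-T'f$, equation (8) on both meshes gives
$$|z|_b^2=\Big(\int_{\mathcal M}fz-\int_{\mathcal M'}fz\Big)+(b'-b)(T'f,z)\le C\epsilon\|f\|\,|z|_b.$$
So $\|T-T'\|\le C\epsilon$, and (7) applies.

If $\epsilon\ge\epsilon_0$, it suffices to bound the output difference by a constant. By (3) and the rates, the two arguments of the last $\rho$ are bounded, each in the norm of its own mesh. Since $\|\cdot\|_{L^2(\mathcal M)}\le\kappa^{-1}\|\cdot\|_{L^2(\mathcal M')}$ and $\rho$ is non-expansive, the bound follows. $\square$

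### B.3 Proof of part (c)

We use two standard facts.

- *Interpolation* [11, §3.1]. On a triangle $F$ with diameter at most $\epsilon\le1$ and angles at least $\theta$, a function $g\in H^2(F)$ differs from its linear interpolant by at most $C(\theta)\,\epsilon\|g\|_{H^2(F)}$ in $H^1(F)$.
- *Regularity* [15, Chapter 5]. For $f\in L^2(S)$, there is a unique $\phi\in H^1(S)$ with $\int_S(\phi v+\nabla\phi\cdot\nabla v)=\int_Sfv$ for all $v\in H^1(S)$. It satisfies $\|\phi\|_{H^2(S)}\le C(S)\|f\|_{L^2(S)}$.

Since edges have length at most $\epsilon$, every signal $z$ satisfies $|z-\tilde z|\le\epsilon|\nabla\tilde z|$ pointwise. The normal projection has bounded first and second derivatives, so the interpolation bound applies face by face to any $\phi\in H^2(S)$. If $p$ is the signal of node values of $\phi$, we get
$$\|p-\phi\|+\|\nabla\tilde p-\nabla\phi\|\le C\epsilon\|\phi\|_{H^2(S)}. \tag{9}$$
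In particular, two samplings of $\bar x$ satisfy $\|x-x'\|\le C\epsilon$.

Given $f$, take $\phi$ from the regularity statement. For any signal $z$, write $\approx$ for equality up to $C\epsilon\|f\|\,|z|_b$. Then
$$b(p,z)\approx\int_S(\phi\tilde z+\nabla\phi\cdot\nabla\tilde z)=\int_Sf\tilde z\approx\int_{\mathcal M}fz=b(Tf,z).$$
Both approximations use $\|z-\tilde z\|\le\epsilon|z|_b$ and the closeness of the metrics. The first also uses (9).

Choosing $z=Tf-p$ gives $\|Tf-p\|\le C\epsilon\|f\|$. By (9), $\|Tf-\phi\|\le C\epsilon\|f\|$. The same holds for $T'$ with the same $\phi$. Hence $\|T-T'\|\le C\epsilon$, and (7) completes the proof. $\square$
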